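# Norm-independent convergence thresholds for the relaxed proximal point algorithm with a fixed proximal term

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the iteration**

$$0\in g(y_k)-g(x_k)+T(y_k),\qquad x_{k+1}=\alpha_kx_k+(1-\alpha_k)y_k,$$

**for solving $0\in T(x)$ in Banach spaces. Let $\theta<1$ be the product of the regularity constant of $T$ and the Lipschitz constant of $g$. If $g$ may change at every step, then $\theta<1/2$ is the best condition valid for all norms. We ask what happens when $g$ is fixed. For strongly regular $T$, linear $g$ and $\alpha_k=\alpha\in[0,1)$, we prove that local convergence holds in every Banach space exactly when**

$$\sum_{l=1}^{\infty}\frac{\theta^l}{1+\alpha+\cdots+\alpha^l}<1 .$$

**As $\alpha\uparrow1$, the threshold increases to $0.7968\ldots$, the positive root of $1-\theta=e^{-2\theta}$. No choice of $\alpha_k\in[0,1]$ does better: for each $\theta$, one mapping on $L^1$ attains the worst-case residual for all parameter sequences and all $k$. For metrically regular $T$ with locally closed graph and Lipschitz $g$, a convergent sequence exists slightly beyond $1/2$ whenever $0<\alpha<1$. It exists for every $\theta<1$ if $g(x_k)$ is replaced by an explicit average of earlier values of $g$.**

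## I. Introduction

Let $X$ and $Y$ be real Banach spaces and let $T:X\to2^Y$. This paper concerns proximal methods for the inclusion

$$0\in T(x)\tag{I.1}$$

when $T$ is regular near a solution $\bar x$ but need not be monotone.

The proximal point algorithm is due to Martinet [14] and Rockafellar [18], and its relaxed form was analyzed by Eckstein and Bertsekas [9]. Pennanen [17] obtained local convergence without monotonicity. Aragón Artacho, Dontchev and Geoffroy [2] treated metrically regular mappings and Lipschitz proximal terms. Matsushita and Xu [15] then introduced, in Euclidean spaces, the iteration

$$0\in g_k(y_k)-g_k(x_k)+T(y_k),\qquad x_{k+1}=\alpha_kx_k+(1-\alpha_k)y_k,\tag{I.2}$$

with $0\le\alpha_k\le\bar\alpha<1$. In both [2] and [15], a sequence converging to $\bar x$ is obtained when the Lipschitz constants $\lambda_k$ of $g_k$ satisfy

$$\sup_k\lambda_k\cdot\operatorname{reg}T(\bar x|0)<\tfrac12 .\tag{I.3}$$

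The parameters $\alpha_k$ do not enter (I.3). For a general norm they cannot, as Example 4.3 shows. That example, however, changes $g_k$ at every step. This suggests the following question, which we have not found in the literature.

*If $g_k=g$ for all $k$, how far can averaging move the constant $1/2$, uniformly over all norms?*

Write $\theta=\kappa\lambda$, where $\kappa$ is a regularity constant of $T$ and $\lambda$ is a Lipschitz constant of $g$. Two lines of work come close to the question.

The first uses an inner product. In a Hilbert space, with $g=\lambda I$, $\alpha_k=\alpha$ and $T^{-1}$ Lipschitz, the results of Combettes and Pennanen [6] give convergence for $\theta<(1+\alpha)/2$. Evens, Pas, Latafat and Patrinos [10] extended this range to weak Minty conditions and showed that it is tight; see also [1].

The second allows any norm. Baillon and Bruck [3], Cominetti, Soto and Vaisman [7], and Bravo and Cominetti [4] bounded the residuals of averaged nonexpansive maps by estimating all distances between iterates recursively. We borrow this idea. Their theorems do not apply for $\theta>1/2$, because the resolvent may then have Lipschitz constant $\theta/(1-\theta)>1$. For general maps with such a constant the residual need not tend to zero; see Bravo, Cominetti and Lee [5].

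For strongly regular $T$ and linear $g$ we answer the question completely. Theorem 3.1 bounds the residuals by an explicit recursion and gives a threshold $\theta_\alpha$, which increases from $1/2$ to $0.7968\ldots$ with $\alpha$. Theorem 4.1 shows that the recursion is attained. In contrast with the extremal maps of [4], our mapping does not depend on $\{\alpha_k\}$, so it also defeats adaptive rules. Theorem 4.2 gives periodic orbits in finite dimensions when $0<\alpha<1$ and $\theta_\alpha<\theta<1$.

Section V treats metrically regular mappings with locally closed graph and a fixed Lipschitz $g$. Theorem 5.1 improves (I.3) in every Banach space, for every constant $\alpha\in(0,1)$; we do not determine the best constant in that generality. Theorem 5.2 shows that averaging the values of $g$ with a longer memory raises the threshold to exactly $1$.

## II. Preliminaries

We write $B_a(x)$ for the closed ball with center $x$ and radius $a$, and $G(T)$ for the graph of $T$. Let $0\in T(\bar x)$. The mapping $T$ is *metrically regular* at $\bar x$ for $0$ if, for some $\kappa>0$,

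$$d(x,T^{-1}(v))\le\kappa\,d(v,T(x))\quad\text{for all }(x,v)\text{ near }(\bar x,0).$$

The infimum of such $\kappa$ is $\operatorname{reg}T(\bar x|0)$. The mapping is *strongly regular with constant $\kappa$* if there are neighborhoods $U$ of $\bar x$ and $V$ of $0$ such that $T^{-1}(v)\cap U$ is a single point $s(v)$ for each $v\in V$, and $s$ is $\kappa$-Lipschitz on $V$.

Section V uses the following form of the Lyusternik–Graves theorem.

**Lemma 2.1:** (Dontchev, Lewis and Rockafellar [8]) *Let $G(T)$ be locally closed at $(\bar x,0)$ and let $\operatorname{reg}T(\bar x|0)<\kappa$. Let $f$ be $\mu$-Lipschitz near $\bar x$, with $f(\bar x)=0$ and $\kappa\mu<1$. Then $\operatorname{reg}(f+T)(\bar x|0)<\kappa/(1-\kappa\mu)$. In particular, if $z$ is near $\bar x$, if $v,v'$ are near $0$, and if $v\in(f+T)(z)$, then there is $z'$ with*

$$v'\in(f+T)(z'),\qquad\|z'-z\|\le\frac{\kappa}{1-\kappa\mu}\|v'-v\|.$$

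Throughout, $0<\theta<1$ and

$$L=\frac{\theta}{1-\theta},\qquad\varphi(q)=\frac{\theta q}{1-\theta q}\quad(0\le q\le1).$$

For $\alpha\in[0,1]$ put

$$V_\alpha(q)=\sum_{l=1}^\infty\frac{\theta^lq^{l+1}}{1+\alpha+\cdots+\alpha^l},\qquad\Lambda(\alpha,\theta)=V_\alpha(1).$$

The function $\Lambda$ is continuous, strictly decreasing in $\alpha$, and strictly increasing from $0$ to $\infty$ in $\theta$. Hence $\Lambda(\alpha,\theta)=1$ has a unique root $\theta=\theta_\alpha$, which is continuous and strictly increasing in $\alpha$. Since $\Lambda(0,\theta)=L$ and $\Lambda(1,\theta)=-1-\theta^{-1}\log(1-\theta)$, we have

$$\theta_0=\tfrac12,\qquad1-\theta_1=e^{-2\theta_1}.$$

Numerically, $\theta_{1/2}\approx0.631$ and $\theta_1=0.7968\ldots$.

For $\beta,q\in[0,1]$, expansion of $\varphi$ gives

$$(1-\beta)q\varphi(q)=\sum_{l=1}^\infty\frac{\theta^lq^{l+1}(1-\beta^{l+1})}{1+\beta+\cdots+\beta^l}.$$

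Comparing denominators, we obtain

$$(1-\beta)q\varphi(q)\ \begin{cases}\le V_\alpha(q)-V_\alpha(\beta q)&\text{if }\beta\ge\alpha,\\ \ge V_\alpha(q)-V_\alpha(\beta q)&\text{if }\beta\le\alpha.\end{cases}\tag{II.1}$$

## III. Convergence theorem

From now on the algorithm is

$$0\in g(y_k)-g(x_k)+T(y_k),\qquad x_{k+1}=\alpha_kx_k+(1-\alpha_k)y_k,\tag{III.1}$$

with $\{\alpha_k\}\subset[0,1]$. For $k\ge0$ put

$$q_{-1,k}=0,\qquad q_{jk}=\alpha_j\cdots\alpha_{k-1}\quad(0\le j<k),\qquad q_{kk}=1.$$

Define

$$c_{jk}=(1-q_{jk})\big(\varphi(q_{j+1,k})-\varphi(q_{jk})\big)\ge0\qquad(-1\le j<k)$$

and

$$R_{-1}=\frac1\theta,\qquad R_k=\sum_{j=-1}^{k-1}c_{jk}R_j.\tag{III.2}$$

**Theorem 3.1:** *Let $T$ be strongly regular at $\bar x$ for $0$ with constant $\kappa$, and let $g:X\to Y$ be linear with $\|g\|\le\lambda$. Suppose that $0\le\alpha\le\alpha_k\le\bar\alpha<1$ for all $k$ and that*

$$\theta=\kappa\lambda<\theta_\alpha .$$

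*Then there are neighborhoods $O$ and $W$ of $\bar x$ such that, for each $x_0\in O$, exactly one sequence satisfies (III.1) with all $y_k\in W$. For this sequence,*

$$\|y_k-x_k\|\le R_k\|x_0-\bar x\|,\qquad\|x_k-\bar x\|\le(1+\theta)R_k\|x_0-\bar x\|.$$

*Moreover $R_k\le C\rho^k$, where $C$ and $\rho<1$ depend only on $\theta$, $\alpha$ and $\bar\alpha$.*

We need two lemmas. The first holds for every $\theta<1$ and every $\{\alpha_k\}\subset[0,1]$.

**Lemma 3.2:** *Let $h$ be $\theta$-Lipschitz from a subset of a normed space into that space, with $h(0)=0$. Suppose that $y_j=h(y_j-x_j)$ for $0\le j\le k$ and $x_{j+1}=\alpha_jx_j+(1-\alpha_j)y_j$ for $0\le j<k$. Then $\|y_k-x_k\|\le R_k\|x_0\|$.*

*Proof:* For $j\ge0$ let $d_j=y_j-x_j$ and $r_j=\|d_j\|$. Let $y_{-1}=x_0$ and $r_{-1}=\|x_0\|/\theta$. Write $q_j=q_{jk}$, and for $-1\le j<k$ put

$$\pi_j=q_{j+1}-q_j,\qquad D_j=\|y_k-y_j\|,\qquad S_j=\sum_{i=j}^{k-1}\pi_iD_i,$$

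with $S_k=0$. The averaging rule gives $x_k=\sum_{i=-1}^{k-1}\pi_iy_i$, and also $x_k=q_jx_j+\sum_{i=j}^{k-1}\pi_iy_i$ for $0\le j<k$. Therefore

$$d_k=\sum_{i=-1}^{k-1}\pi_i(y_k-y_i)\tag{III.3}$$

and, for $0\le j<k$,

$$d_k-d_j=q_j(y_k-y_j)+\sum_{i=j}^{k-1}\pi_i(y_k-y_i)-(1-q_j)d_j.\tag{III.4}$$

By (III.3), $r_k\le S_{-1}$. Since $D_j\le\theta\|d_k-d_j\|$, (III.4) gives

$$(1-\theta q_j)D_j\le\theta S_j+\theta(1-q_j)r_j.\tag{III.5}$$

This also holds for $j=-1$, because

$$D_{-1}\le\|y_k\|+\|x_0\|\le\theta r_k+\theta r_{-1}\le\theta S_{-1}+\theta r_{-1}.$$

Multiply (III.5) by $\pi_j$ and use $\pi_jD_j=S_j-S_{j+1}$. We get

$$(1-\theta q_{j+1})S_j\le(1-\theta q_j)S_{j+1}+\theta\pi_j(1-q_j)r_j.$$

Division by $(1-\theta q_j)(1-\theta q_{j+1})$ yields

$$\frac{S_j}{1-\theta q_j}-\frac{S_{j+1}}{1-\theta q_{j+1}}\le c_{jk}r_j.$$

The left side telescopes, so

$$r_k\le S_{-1}\le\sum_{j=-1}^{k-1}c_{jk}r_j.\tag{III.6}$$

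The assertion follows by induction on $k$. ■

**Lemma 3.3:**

(i) *If $\alpha\le\alpha_k\le\bar\alpha<1$ for all $k$ and $\theta<\theta_\alpha$, then $R_k\le C\rho^k$, where $C$ and $\rho<1$ depend only on $\theta$, $\alpha$ and $\bar\alpha$.*

(ii) *If $\alpha_k\le\bar\alpha\le1$ for all $k$ and $\theta\ge\theta_{\bar\alpha}$, then $R_k\ge1/\theta$ for all $k$.*

*Proof:* Summation by parts gives

$$M_k:=\sum_{j=-1}^{k-1}c_{jk}=\sum_{j=-1}^{k-1}(q_{j+1,k}-q_{jk})\varphi(q_{j+1,k}).$$

The $j$th term is the left side of (II.1) with $q=q_{j+1,k}$, where $\beta=\alpha_j$ for $j\ge0$ and $\beta=0$ for $j=-1$.

In case (ii), telescoping gives $M_k\ge\Lambda(\bar\alpha,\theta)\ge1$. The assertion follows from (III.2) by induction.

In case (i), we may assume $\bar\alpha>0$. Applying (II.1) to the terms with $j\ge0$, we obtain

$$M_k\le\Lambda(\alpha,\theta)+L\bar\alpha^{k}.$$

Also $c_{jk}\le L\bar\alpha^{k-j-1}$. Hence, for $\bar\alpha<\rho<1$,

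$$\sum_{j=-1}^{k-1}c_{jk}\rho^{j-k}\le\Lambda(\alpha,\theta)+L\bar\alpha^k+L\sum_{n=1}^\infty\bar\alpha^{n-1}(\rho^{-n}-1).$$

The last sum tends to $0$ as $\rho\uparrow1$, and $\Lambda(\alpha,\theta)<1$. So we can choose $\rho$ and $k_0$ for which the right side is at most $1$ when $k\ge k_0$.

Since $M_k\le L$, we have $R_k\le\theta^{-1}\max\{1,L\}^{k+1}$. Use this to choose $C$ with $R_k\le C\rho^k$ for $-1\le k<k_0$. Induction extends the bound to all $k$. ■

*Proof of Theorem 3.1:* Assume $\bar x=0$. Choose $a>0$ with $B_a(0)\subset U$ and $g(B_a(0))\subset V$. Define $h(d)=s(-g(d))$ on $B_a(0)$. Then $h$ is $\theta$-Lipschitz and $h(0)=0$. Let $W=B_{\theta a}(0)$.

Suppose $\|x\|\le(1-\theta)a$. A point $y\in W$ satisfies $0\in g(y)-g(x)+T(y)$ if and only if $y=h(y-x)$. The map $d\mapsto h(d)-x$ is a contraction of $B_a(0)$ into itself, so there is exactly one such $y$.

Take $C$ from Lemma 3.3(i), and let $O$ be the set of $x_0$ with $\max\{1,\theta C\}\|x_0\|\le(1-\theta)a$. If $x_0,\dots,x_k\in B_{(1-\theta)a}(0)$, then Lemma 3.2 gives

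$$\|y_k\|\le\theta\|y_k-x_k\|\le\theta R_k\|x_0\|\le(1-\theta)a.$$

Thus $x_{k+1}$ lies in the same ball, and the sequence is well defined. The estimates follow from Lemma 3.2 and $\|x_k\|\le(1+\theta)\|y_k-x_k\|$. ■

The existence part of the proof uses only that $s$ is a $\kappa$-Lipschitz selection of $T^{-1}$ with $s(0)=\bar x$. The proof also applies to the subproblem $0\in g(y_k-x_k)+T(y_k)$ of [2], for any fixed $\lambda$-Lipschitz $g$ with $g(0)=0$.

## IV. Sharpness

Let $h:X\to X$ be $\theta$-Lipschitz with $h(0)=0$, and define

$$T_h(x)=\{v\in X:h(-v)=x\}.$$

Then $T_h$ has closed graph, is strongly regular with constant $\theta$, and has $0$ as its only zero. For $T=T_h$ and $g=I$, the inclusion in (III.1) reads $y_k=h(y_k-x_k)$. It has exactly one solution in $X$.

Let $\Omega$ be the disjoint union of $\mathbb R^0,\mathbb R^1,\mathbb R^2,\dots$ with Lebesgue measure, the point $\mathbb R^0$ having mass one. Let $e\in L^1(\Omega)$ be the indicator of that point. We use the function

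$$\chi(a,t)=\begin{cases}1&\text{if }0<t<a,\\-1&\text{if }a<t<0,\\0&\text{otherwise},\end{cases}$$

known from the kinetic formulation of conservation laws [12]. Define $h:L^1(\Omega)\to L^1(\Omega)$ by $h(d)=0$ on $\mathbb R^0$ and

$$h(d)(\omega,t)=\theta\chi(d(\omega),t),\qquad(\omega,t)\in\mathbb R^n\times\mathbb R,\quad n\ge0.\tag{IV.1}$$

Since $\int|\chi(a,t)-\chi(b,t)|\,dt=|a-b|$, we have $h(0)=0$ and

$$\|h(d)-h(d')\|=\theta\|d-d'\|.\tag{IV.2}$$

**Theorem 4.1:** *Let $0<\theta<1$, let $h$ be given by (IV.1), and let $T=T_h$ and $g=I$. For every $\{\alpha_k\}\subset[0,1]$ and every nonzero multiple $x_0$ of $e$, the sequence (III.1) satisfies*

$$\|y_k-x_k\|=R_k\|x_0\|\quad\text{for all }k\ge0.$$

*If $\alpha_k\le\bar\alpha\le1$ for all $k$ and $\theta\ge\theta_{\bar\alpha}$, then $\|x_k\|\ge\|x_0\|/L$ for all $k$. In particular, if $\theta\ge\theta_1$, then no choice of $\{\alpha_k\}\subset[0,1]$ gives convergence to the solution.*

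*Proof:* We keep the notation of Lemma 3.2. We claim that for almost every $\omega$ there are $b\in\mathbb R$ and an interval $A$ of integers, possibly empty or unbounded, such that

$$y_i(\omega)=b\,1_A(i)\quad\text{for all }i\ge-1.\tag{IV.3}$$

On $\mathbb R^0$ this holds with $A=\{-1\}$.

Suppose that (IV.3) holds at $\omega\in\mathbb R^n$. Since $x_k(\omega)$ is an average of earlier values $y_i(\omega)$, we can write $d_k(\omega)=bf(k)$, where $f=0$ before $A$, $f\ge0$ on $A$, and $f\le0$ after $A$. Moreover,

$$d_k=y_k-y_{k-1}+\alpha_{k-1}d_{k-1}\qquad(k\ge1).$$

Thus $|f|$ is nonincreasing on $A$, and also on the indices after $A$. It follows that, for every $t>0$, the sets $\{k\ge0:d_k(\omega)>t\}$ and $\{k\ge0:d_k(\omega)<-t\}$ are intervals. By (IV.1), and because $x_0$ vanishes on $\mathbb R^{n+1}$, (IV.3) holds almost everywhere on $\mathbb R^{n+1}$. The claim follows by induction on $n$.

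Fix a point at which (IV.3) holds. If $b=0$, all terms in (III.3) and (III.4) vanish there. Otherwise we may divide by $b$ and assume $b=1$. The differences $y_k-y_i$ are all nonnegative if $k\in A$, and all nonpositive if $k\notin A$. So the terms of (III.3) have a common sign.

The same is true of (III.4), as the following cases show.

- If exactly one of $j,k$ belongs to $A$, then $-d_j$ has the same weak sign as the differences $y_k-y_i$.
- If both belong to $A$, or if $A$ does not meet $[j,k]$, then $y_k-y_i=0$ for $j\le i<k$.
- Otherwise $A$ lies strictly between $j$ and $k$, and $d_j=0$.

Hence the triangle inequalities applied to (III.3) and (III.4) are equalities in $L^1(\Omega)$. The Lipschitz inequalities are equalities by (IV.2). Finally, $\|y_k-x_0\|=\|y_k\|+\|x_0\|$, because the supports are disjoint. Equality therefore holds throughout (III.5) and (III.6), and $r_k=R_k\|x_0\|$.

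The remaining assertions follow from $\|x_k\|\ge(1-\theta)r_k$ and Lemma 3.3(ii). ■

For constant parameters, the threshold is also sharp among finite-dimensional spaces.

**Theorem 4.2:** *Let $0<\alpha<1$ and $\theta_\alpha<\theta<1$. There are an integer $n$ and a $\theta$-Lipschitz map $h$ of $(\mathbb R^n,\|\cdot\|_\infty)$, with $h(0)=0$, such that (III.1) with $T=T_h$, $g=I$ and $\alpha_k=\alpha$ has nonconstant periodic orbits in every neighborhood of $0$.*

*Proof:* Put $\tau=1-\alpha$ and

$$\delta_i=\frac{\tau\theta_\alpha\alpha^i}{1-\theta_\alpha\alpha^i},\qquad\psi(l)=\sum_{i=0}^{l-1}\delta_i,\qquad P_l=\sum_{i=0}^{l-1}\alpha^i\delta_i.$$

Using (II.1) at $\theta_\alpha$ with $\beta=\alpha$ and $q=\alpha^i$, we find $\sum_{i\ge0}\alpha^i\delta_i=\Lambda(\alpha,\theta_\alpha)=1$. Interchanging sums then gives

$$Q_m:=\sum_{i=1}^m\tau\alpha^{i-1}\psi(i)\to1\qquad(m\to\infty).$$

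Also $\alpha^i(\delta_i+\tau)=\delta_i/\theta_\alpha$, so

$$P_l+1-\alpha^l=\psi(l)/\theta_\alpha.\tag{IV.4}$$

Let $N=2m$, and let $\mathcal A$ be the set of nonempty proper arcs of the cycle $\mathbb Z/N\mathbb Z$. For $A\in\mathcal A$ of length $l$, let $u_A$ be the periodic solution of

$$u(k+1)=\alpha u(k)+\tau1_A(k),$$

and put $f_A=1_A-u_A$. Starting at the first element of $A$, the values of $f_A$ are

$$a,\ a\alpha,\ \dots,\ a\alpha^{l-1},\ -b,\ -b\alpha,\ \dots,\ -b\alpha^{N-l-1},$$

where

$$a=\frac{1-\alpha^{N-l}}{1-\alpha^N},\qquad b=\frac{1-\alpha^l}{1-\alpha^N}.$$

For $t>0$, each of the sets $\{f_A>t\}$ and $\{f_A<-t\}$ is therefore empty or belongs to $\mathcal A$. Let $K_{AB}$ be the measure of the set of $t>0$ for which one of them equals $B$. Integration over $t$ gives

$$|f_A(k)-f_A(j)|=\sum_BK_{AB}|1_B(k)-1_B(j)|,\qquad|f_A(k)|=\sum_BK_{AB}1_B(k).\tag{IV.5}$$

Let $\xi_B=\psi(|B|)$ if $|B|\le m$, and $\xi_B=0$ otherwise. Suppose $|A|=l\le m$. The sets $\{f_A>t\}$ contribute $aP_l$ to $(K\xi)_A$, and the sets $\{f_A<-t\}$ contribute at least $bQ_m$. Since $a\ge1-\alpha^m$ and $b\ge1-\alpha^l$, (IV.4) gives, coordinatewise,

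$$K\xi\ge\theta_\alpha^{-1}\min\{1-\alpha^m,Q_m\}\,\xi.$$

For large $m$, the spectral radius $\mu$ of the nonnegative matrix $K$ is thus greater than $1/\theta$. By the Perron–Frobenius theorem there is a nonzero row vector $p\ge0$ with $pK=\mu p$.

In $\ell^1(\mathcal A)$ define the periodic sequences

$$x_k=(p_Au_A(k))_A,\qquad y_k=(p_A1_A(k))_A,\qquad d_k=y_k-x_k.$$

They satisfy $x_{k+1}=\alpha x_k+\tau y_k$, and $d_k\ne0$. By (IV.5),

$$\|y_k-y_j\|=\mu^{-1}\|d_k-d_j\|,\qquad\|y_k\|=\mu^{-1}\|d_k\|.$$

Embed $\ell^1(\mathcal A)$ linearly and isometrically in $(\mathbb R^n,\|\cdot\|_\infty)$, with $n=2^{|\mathcal A|}$. Let $r=\max_k\|d_k\|$. For sufficiently small $\varepsilon\in(0,1)$, all $j,k$ and all $i\ge1$,

$$\|y_k-\varepsilon^iy_j\|\le\mu^{-1}(\|d_k\|+\varepsilon r)\le\theta(\|d_k\|-\varepsilon r)\le\theta\|d_k-\varepsilon^id_j\|.$$

Hence the assignments $h(0)=0$ and $h(\varepsilon^id_k)=\varepsilon^iy_k$, $i\ge0$, are consistent and $\theta$-Lipschitz. Extend each coordinate of $h$ to $\mathbb R^n$ with the same Lipschitz constant [16]. For every $i$, the sequence $\{\varepsilon^ix_k\}_k$ is then a nonconstant periodic orbit. ■

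The next example shows why $g$ has to be kept fixed.

**Example 4.3:** Let $X=Y=\ell^1$, with unit vectors $e_0,e_1,\dots$. Let $T=I$ and

$$g_k(x)=\theta\Big(\sum_{i=0}^kx^{(i)}-x^{(k+1)}\Big)e_{k+1}.$$

Then $\|g_k\|=\theta$. Start (I.2) at a positive multiple of $e_0$. By induction, $x_k$ is nonnegative and supported in $\{0,\dots,k\}$, and $y_k=L\|x_k\|e_{k+1}$. Thus

$$\|x_{k+1}\|=(\alpha_k+(1-\alpha_k)L)\|x_k\|.$$

For $\theta\ge1/2$, no choice of $\{\alpha_k\}\subset[0,1]$ gives convergence to $0$.

## V. Metrically regular mappings

In this section we make the following assumption.

**(A)** $G(T)$ is locally closed at $(\bar x,0)$, $\operatorname{reg}T(\bar x|0)<\kappa$, the mapping $g:X\to Y$ is $\lambda$-Lipschitz near $\bar x$, and $0<\theta=\kappa\lambda<1$.

The subproblem may now have many solutions. As in [2] and [15], we prove the existence of a convergent sequence. The first result chooses two consecutive solutions near a common auxiliary point.

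**Theorem 5.1:** *Assume (A). Let $\alpha_k=\alpha\in(0,1)$ and $\tau=1-\alpha$, and suppose that*

$$\rho:=(\alpha+\tau L)^2-\tfrac12\alpha\tau^2\theta L<1.\tag{V.1}$$

*Then, for every $x_0$ sufficiently near $\bar x$, some sequence satisfying (III.1) converges to $\bar x$, with $\|x_{2k}-\bar x\|\le\rho^k\|x_0-\bar x\|$.*

*Proof:* We may assume $\bar x=0$ and $g(0)=0$. Put

$$r=\|x_0\|,\qquad\zeta=\tfrac12\theta\alpha r,\qquad\nu=\alpha+\tau L.$$

All points below have norm at most a fixed multiple of $r$, so Lemma 2.1 applies when $r$ is small.

By that lemma with $f=0$, there is $z$ with $\frac12g(\alpha x_0)\in T(z)$ and $\|z\|\le\zeta$. For $x$ near $0$,

$$g(x)-g(z)-\tfrac12g(\alpha x_0)=\tfrac12\big[g(x)-g(z)\big]+\tfrac12\big[g(x)-g(\alpha x_0)\big]-\tfrac12g(z).$$

The lemma with $f=g$ therefore gives $y$ such that $g(x)\in g(y)+T(y)$ and

$$\|y-z\|\le\tfrac L2\big(\|x-z\|+\|x-\alpha x_0\|+\zeta\big).\tag{V.2}$$

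Choose $y_0$ in this way for $x=x_0$. Since $L/\theta=1+L$,

$$\|y_0-z\|\le L\big(r-\tfrac12\alpha r+\zeta\big)=Lr-\zeta.$$

It follows that $\|y_0\|\le Lr$ and $\|x_1\|\le\nu r$. Furthermore,

$$\|x_1-z\|\le\alpha(r+\zeta)+\tau(Lr-\zeta),\qquad\|x_1-\alpha x_0\|\le\tau Lr.$$

Choose $y_1$ by (V.2) for $x=x_1$, with the same $z$. Then

$$\|y_1\|\le\zeta+L\big(\tfrac12\alpha r+\tau Lr+\alpha\zeta\big)=L\nu r-\tau L\zeta.$$

Consequently $\|x_2\|\le\nu^2r-\tau^2L\zeta=\rho r$. Repeating the construction from $x_2,x_4,\dots$ proves the theorem. ■

At $\theta=1/2$ we have $\rho=1-\alpha\tau^2/4$. So, for each $\alpha\in(0,1)$, condition (V.1) holds for some $\theta>1/2$ independent of the spaces. For instance, $\alpha=1/2$ and $\theta=0.507$ are admissible.

By Theorem 4.1, no improvement of Theorem 5.1 can go beyond $\theta_\alpha$. We now show that this barrier disappears for averages with a longer memory, in the sense of Mann's original process [13]. Put

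$$m=\left\lceil\frac{-\log(1-\theta)}{\log(6/5)}\right\rceil,\qquad\gamma=(1-\theta)^{-1/m}-1\le\frac15,\qquad w_i=\frac{\gamma(1+\gamma)^i}{L}\quad(0\le i<m).$$

The weights $w_i$ sum to one. With $k(i)=2^i\lfloor k/2^i\rfloor$ and $y_{-1}=x_0$, consider the iteration

$$0\in g(y_k)-\sum_{i=0}^{m-1}w_i\,g(y_{k(i)-1})+T(y_k),\qquad k=0,1,2,\dots.\tag{V.3}$$

If $g$ is linear, this is the subproblem of (III.1) at $x_k=\sum_iw_iy_{k(i)-1}$. The schedule carries out the classical method of continuity by nested contraction loops, a device used for monotone equations by Gaponenko [11].

**Theorem 5.2:** *Assume (A). For every $x_0$ sufficiently near $\bar x$, there is a sequence satisfying (V.3) with*

$$\|y_k-\bar x\|\le L\,4^{-\lfloor k/2^m\rfloor}\|x_0-\bar x\|.$$

*Here $2^m\le2(1-\theta)^{-4}$.*

*Proof:* Again assume $\bar x=0$ and $g(0)=0$. For $0\le i\le m$ put

$$\sigma_i=\sum_{l=i}^{m-1}w_l,\qquad T_i=\sigma_ig+T,\qquad C_i=(1+\gamma)^i-1,\qquad v_{i,n}=\sum_{l=i}^{m-1}w_l\,g(y_{n(l)-1}).$$

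Since $1-\theta\sigma_i=(1-\theta)(1+\gamma)^i$, we have

$$\frac{\theta w_i}{1-\theta\sigma_i}=\gamma\qquad(0\le i<m).\tag{V.4}$$

Choose $b>0$ so small that $g$ is $\lambda$-Lipschitz on $B_b(0)$ and Lemma 2.1 applies to each $T_i$ for $z\in B_b(0)$ and $v,v'\in B_{\lambda b}(0)$. We prove the following statement by induction on $i$.

$(H_i)$ Let $2^i$ divide $n$, and let $y_{-1},\dots,y_{n-1}\in B_b(0)$ be given. Suppose that $v_{i,n}\in T_i(z)$ and $\|z\|+C_iE\le b$, where $E=\|y_{n-1}-z\|$. Then $y_k$, $n\le k<n+2^i$, can be chosen to satisfy (V.3) and

$$\|y_k-z\|\le C_iE,\qquad\|y_{n+2^i-1}-z\|\le E/4.$$

For $i=0$, take $y_n=z$.

Assume $(H_i)$, and let $n$, $z$ and $E$ be as in $(H_{i+1})$. We treat the two halves of the block in turn. Let $n'$ be $n$ or $n+2^i$, and put $E'=\|y_{n'-1}-z\|$. We have $E'=E$ for the first half, and (V.5) below gives $E'\le E/2$ for the second. Now

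$$v_{i,n'}=v_{i+1,n}+w_ig(y_{n'-1}),\qquad v_{i+1,n}+w_ig(z)\in T_i(z).$$

By Lemma 2.1 and (V.4), there is $z'$ with $v_{i,n'}\in T_i(z')$ and $\|z'-z\|\le\gamma E'$. Thus $\|y_{n'-1}-z'\|\le(1+\gamma)E'$. Since $\gamma+(1+\gamma)C_i=C_{i+1}$,

$$\|z'\|+C_i\|y_{n'-1}-z'\|\le\|z\|+C_{i+1}E'\le b.$$

So $(H_i)$ applies to $n'$ and $z'$. The resulting points satisfy $\|y_k-z\|\le C_{i+1}E'$, and hence lie in $B_b(0)$. The last of them satisfies

$$\|y_{n'+2^i-1}-z\|\le\Big(\gamma+\frac{1+\gamma}4\Big)E'\le\frac{E'}2.\tag{V.5}$$

The two halves together prove $(H_{i+1})$.

Finally, $T_m=T$, $v_{m,n}=0$ and $C_m=L$. If $\max\{1,L\}\|x_0\|\le b$, we can apply $(H_m)$ with $z=0$ successively at $n=0,2^m,2\cdot2^m,\dots$. This gives the estimate for $y_k$. The bound on $2^m$ follows from $\log2/\log(6/5)<4$. ■

Theorem 5.2 applies whenever $\lambda\operatorname{reg}T(\bar x|0)<1$, and the constant $1$ cannot be improved. Indeed, for $X=Y=\mathbb R$, $T=-I$ and $g=I$, the first subproblem has no solution unless $x_0=0$. In particular, for $\theta_1\le\theta<1$, the mapping of Theorem 4.1 is solved at a linear rate by (V.3), although every choice of $\{\alpha_k\}\subset[0,1]$ in (III.1) fails from the same starting points.
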